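# Probe-Free Coordination of Platoons at Highway Bottlenecks with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive bottleneck controllers usually locate the critical queue length by causing capacity breakdowns. We show that this can be avoided in the fluid queuing model of Gao, Xiong, Johansson and Jin, for bounded i.i.d. demand and noise and an uncongested start. We derive in closed form the largest throughput that a fully informed controller can sustain without breakdown. We then design an algorithm that knows only the travel delay, the clean-zone size and a bound on demand. On every system that the informed controller can stabilize without breakdown, the algorithm serves the full demand rate and never causes a breakdown, with probability at least $1-\delta$. Giving up an arbitrarily small amount of throughput makes the time-average queue bounded. Without that concession, and unless peaks of uncontrolled traffic reveal spare capacity, we determine how fast the queue must grow. For a delay of $s$ steps and noise with edge exponent $\beta$, let $\kappa=\beta(s+1)$. The optimal order is $\sqrt{t\log\log t}$ if $\kappa\le2$. If $\kappa>2$, a nondecreasing order $g(t)$ is attainable exactly when $\sum_t g(t)^{-\kappa}<\infty$.

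## I. Introduction

### A. Motivation and background

A highway bottleneck discharges fewer vehicles once its queue passes a critical value. Platoons of connected and autonomous vehicles (CAVs) can be held upstream to prevent this, but the critical value is rarely known. Gao, Xiong, Johansson and Jin [1] find it by probing. In every round, their controller drives the bottleneck into breakdown, takes measurements, and withholds CAVs until the congestion clears.

This approach causes breakdowns indefinitely, and it needs enough CAVs to undo them. If the mean non-CAV demand exceeds the dropped capacity, any breakdown may be permanent. That is the situation on a heavily loaded road with few CAVs.

We therefore ask how much throughput an adaptive controller can obtain without any breakdown, and at what cost in queuing. The starting point is that *feasibility of the demand is itself information*. If some controller can serve the demand safely, then the critical value is at least the smallest value for which that is possible. This lower bound can be learned from uncongested traffic, although the critical value cannot.

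### B. Related work

Platoon coordination with a known model is studied in [2], [3]. The closest work is [1], whose model we use. Its stability theorem requires a known capacity margin, a small noise variance, and non-CAV demand below the dropped capacity. Adaptive ramp metering likewise estimates the critical density online [4], [5]. Its unobservability in free flow is noted in [6].

Karp et al. [7] quantify the cost of probing for an unknown bandwidth, and [8], [9] bound queue lengths while service rates are learned. Mistakes in those models have a temporary cost. Safe exploration commonly relies on a known smoothness condition to enlarge a safe set [10], which is unavailable at a capacity drop. Saligrama [11] studies in general when safe controllers can adapt. We know of no earlier result giving the capacity formula or the queue growth law below.

Several tools are borrowed. The release rule is a form of disturbance feedback [12]. The estimators use tolerance limits [13] and confidence sequences [14]. The convexity step in the lower bound follows the idea behind the power–delay tradeoff of Berry and Gallager [15].

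### C. Our contributions

All results concern stationary systems that start uncongested and satisfy Assumption 1 below.

First, we give necessary and sufficient conditions for stabilization without breakdown (Proposition 1). When the mean non-CAV demand exceeds the dropped capacity, they describe the entire stability region.

Second, we design a "meter-and-refund" algorithm that, with any prescribed probability below one, serves every demand in this region without breakdown (Theorem 1). It needs no capacity margin, no range for the critical value and no knowledge of the noise law.

Third, we prove matching lower bounds on queue growth for noise with a power-law edge (Theorem 2). They hold even for controllers that know the laws of the demand and of the uncongested dynamics.

Finally, we extend the throughput and stability guarantees to acyclic networks under local control, assuming that non-CAV inflows stay below the worst-case capacities (Theorem 3).

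Section II presents the model and the algorithm. Section III states and proves the main theorems. Section IV treats a calibrated example and networks, and Section V concludes.

## II. Model Formulation and Algorithm Design

### A. Demand and capacity models

The non-CAV and CAV demands $(A(t),B(t))$ are nonnegative and i.i.d., with $A+B\le\Lambda$. Their means are $\bar A$ and $\bar B$, and $A_{\max}=\operatorname{ess\,sup}A$.

Let $x_0$ be the bottleneck queue, $c$ the end of the clean zone, and $c+D$ the critical value, where $D>0$. In [1] these two levels are $x_0^{\rm clean}$ and $x_0^{\rm c}$. With $y=x_0-c$, the outflow is

$$
F(t)=\begin{cases}x_0(t),&y(t)\le0,\\ c+\big(\alpha+\varepsilon(t)/D\big)y(t),&0<y(t)\le D,\\ R+\varepsilon(t),&y(t)>D.\end{cases}
$$

The noise $\varepsilon(t)$ is i.i.d., has mean zero and is independent of the demand. Let $\varepsilon_{\max}=\operatorname{ess\,sup}(-\varepsilon)$. The nominal capacity is $Q=c+\alpha D$, and $\varepsilon_{\max}\le R\le Q$. A *breakdown* occurs when $y(t)>D$. Define

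$$
\xi(t)=1-\alpha-\frac{\varepsilon(t)}D,\qquad \rho=\operatorname{ess\,sup}\xi,\qquad \lambda=\bar A+\bar B,\qquad \nu=\lambda-c.
$$

Thus $\xi(t)$ is the fraction of a positive $y(t)\le D$ that is left behind, and $(1-\rho)D=Q-\varepsilon_{\max}-c$.

**Assumption 1.** We have $\xi\ge0$, $\rho<1$ and $\nu>0$. Neither $\xi$ nor $A+B$ is almost surely constant.

The first condition is mass conservation. The second says that the worst-case capacity $Q-\varepsilon_{\max}$ exceeds $c$. The third excludes light demand, for which metering at the known rate $c$ already gives full throughput.

Let $\psi(z)=\Pr\{\xi\ge\rho-z\}$. The noise has *edge exponent* $\beta\ge0$ if $\psi(z)/z^\beta$ is bounded away from $0$ and $\infty$ on $(0,1]$. A density that is bounded above and below near $-\varepsilon_{\max}$ gives $\beta=1$. We assume an edge exponent only where stated.

### B. Fluid queuing model with control

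The travel delay is $s\ge1$, and we write $n=s+1$. At step $t$ the controller has seen the state, $A(t)$, $B(t)$ and all earlier data, but not $F(t)$. It admits $b(t)\in[0,q(t)+B(t)]$ CAVs, where $q$ is the virtual queue of held CAVs. Randomization is allowed. The state $x=(x_0,\dots,x_s,q)$ evolves by

$$
\begin{aligned}
x_0(t+1)&=x_0(t)+x_1(t)-F(t),& x_i(t+1)&=x_{i+1}(t)\quad(1\le i<s),\\
x_s(t+1)&=A(t)+b(t),& q(t+1)&=q(t)+B(t)-b(t).
\end{aligned}
$$

The start is uncongested: $x_i(0)\le c$ for $0\le i\le s$.

Put $Y=y_+$ and $v(t)=A(t)+b(t)-c$, with $v(t)=x_{t+n}(0)-c\le0$ for $-s\le t<0$. Until the first breakdown,

$$
y(t+1)=\xi(t)Y(t)+v(t-s). \tag{1}
$$

The *free system* obeys (1) at all times and does not depend on $D$. In it, let $S_d=\{\sup_tY(t)\le d\}$. The real and free systems agree until $Y$ first exceeds $D$. Hence $S_D$ is the event that no breakdown ever occurs, and we work in the free system unless stated otherwise.

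Let $\bar N(t)=t^{-1}\sum_{i=1}^t\|x(i)\|_1$. As in [1], a system is *stable* if $\limsup_t\mathrm E\bar N(t)<\infty$. For $0\le r<1$ and $0\le\theta\le1$, define

$$
H(r)=\sum_{j=0}^sr^j+\frac{r^n}\alpha,\qquad h(r)=(1-r)H(r)=1-r^n+\frac{r^n(1-r)}\alpha,\qquad h_\theta=1-\theta+\theta h,
$$

$$
C_\theta=c+\frac{(1-\rho)D}{h_\theta(\rho)}=c+\frac{Q-\varepsilon_{\max}-c}{1-\theta\rho^{s+1}\varepsilon_{\max}/(Q-c)}. \tag{2}
$$

The value $C_\theta$ increases continuously from $C_0=Q-\varepsilon_{\max}$ to $C_1<Q$. Call a system *$\theta$-feasible* if

$$
A_{\max}\le Q-\varepsilon_{\max}\quad\text{and}\quad\lambda<C_\theta,
$$

and *feasible* if it is $1$-feasible. The following benchmark is proved in the Appendix.

**Proposition 1 (Informed throughput).** Under Assumption 1, a controller that is stable and almost surely avoids breakdown exists if and only if the system is feasible. If $\bar A>R$, every stable controller almost surely avoids breakdown.

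### C. Meter-and-refund algorithm

The algorithm knows $s$, $c$ and $\Lambda$. Its design parameters are $\theta\in[0,1]$, $\delta\in(0,1)$ and a *schedule*, meaning integers $1\le J_k\le2^k$ with $\sum_{k\ge1}2^k(J_k2^{-k})^n<\infty$. The default schedule is $J_k=\lceil2^k(k^22^k)^{-1/n}\rceil$. Choose $k_0$ with $2^{k_0}\ge n$ and

$$
\sum_{k\ge k_0}\Big[8n2^{-k}+2^{k+1}(nJ_k2^{-k})^n\Big]\le\delta/2. \tag{3}
$$

*1) Estimation.* Each step with $Y(t)>0$ reveals a sample $\xi(t)=(x_0(t)-F(t))/Y(t)$. Denote the successive samples by $\zeta_1,\zeta_2,\dots$. Let $\tau_k$ be the first step at which $2^k$ samples are available, and let $t_k=\tau_k+n$. For $k\ge k_0$, *round $k$* is the interval $[t_k,t_{k+1})$.

Put $\omega_k=\big(2^{-k-1}\log(8k^2/\delta)\big)^{1/2}$. Round $k$ uses the following quantities:

- $r_k$ is the largest sample obtained before $t_k$.
- $\Delta_k$ is $r_k$ minus the $J_k$th largest of $\zeta_1,\dots,\zeta_{2^k}$, and $\eta_k=r_k^s(1-r_k)\Delta_k$.
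- $\hat\alpha_k=1-2^{-k}\sum_{i\le2^k}\zeta_i+\omega_k$.
- $\hat h_k$ is $h_\theta(r_k)$ computed with $\hat\alpha_k$ in place of $\alpha$.

The demand estimates are $\hat A(t)=\max_{i\le t}A(i)$ and

$$
\hat\nu(t)=\Big(2^{-j}\sum_{i=0}^{2^j-1}\big(A(i)+B(i)\big)-c-\Lambda\omega_j\Big)_+\qquad(2^j\le t<2^{j+1},\ j\ge1),
$$

with $\hat\nu(0)=\hat\nu(1)=0$.

*2) Release.* The controller computes an *offer* $w(t)$ and admits

$$
b(t)=\min\{(c+w(t)-A(t))_+,\ q(t)+B(t)\}.
$$

Consequently,

$$
\min\{w,A+B-c\}\le v\le\max\{w,A-c\},\qquad v(t)\ge w(t)\ \text{ if }q(t+1)>0. \tag{4}
$$

There are three kinds of step.

- *Warm-up*, $t<\tau_{k_0}$. Set $w(t)=\hat\nu(t)-Y(t)-\sum_{j=1}^sv(t-j)_+$.
- *Pause*, $\tau_k\le t<t_k$. Set $w(t)=0$.
- *Metering*, $t_k\le t<\tau_{k+1}$. Set

$$
w(t)=a(t)+r_k^n\big(r_k-\xi(t-1)\big)Y(t-1),\qquad a(t)=\Big(1+\frac{\eta_k}2\Big)\max\{\hat h_k\hat\nu(t),\hat A(t)-c\}. \tag{5}
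$$

The second term of $w(t)$ is the *refund*. It is observable, and it is omitted at $t=t_k$. It returns to the CAVs the room created when the bottleneck discharges more than the estimated worst case. The factor $1+\eta_k/2$ exploits the rarity of $n$ consecutive steps that are all close to the worst case.

## III. Stability Analysis

Write $\ell(t)=\sqrt{t\log\log t}$. When the noise has edge exponent $\beta$, put $\kappa=\beta(s+1)$.

**Theorem 1.** Apply the algorithm to a $\theta$-feasible system satisfying Assumption 1. With probability at least $1-\delta$, no breakdown ever occurs. Almost surely on that event:

1. $\|x(t)\|_1=O(\ell(t))$. In particular, the long-run throughput equals $\lambda$.
2. $\bar N(t)=O(1)$ if $\theta<1$ or if $A_{\max}-c>h(\rho)\nu$.
3. If the noise has an edge exponent with $\kappa>2$, the default schedule gives $\bar N(t)=O\big((t\log^2t)^{1/\kappa}\big)$. More generally, for each nondecreasing $g\ge1$ with $\sum_tg(t)^{-\kappa}<\infty$, a schedule depending only on $g,\beta,s$ gives $\bar N(t)=O(g(t))$.

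The implied constants may depend on the system, the design parameters and the sample path.

**Theorem 2.** Fix a feasible system satisfying Assumption 1 and

$$
A_{\max}-c\le h(\rho)\nu. \tag{6}
$$

Let $D^*=H(\rho)\nu$. Consider the systems obtained by replacing $D$ with any $D'\in(D^*,D]$, keeping the laws of $\xi$ and $(A,B)$, and lowering $R$ to the new $Q$ if necessary. All of them are feasible.

Suppose a controller has breakdown probability at most $\delta\in[0,1)$ on each of them. Then on the given system, with probability at least $1-\delta$, no breakdown occurs and:

1. $\bar N(t)\to\infty$.
2. If the noise has an edge exponent with $\kappa>2$, then $\sum_t(1+\bar N(t))^{-\kappa}<\infty$.
3. If it has an edge exponent with $\kappa\le2$, then $\limsup_t\bar N(t)/\ell(t)>0$.

Consider the controllers whose breakdown probability is at most $\delta\in(0,1)$ on every feasible system. Theorem 1 with $\theta=1$ and Theorem 2 determine what they can achieve on the no-breakdown event.

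| Feasible system | Optimal order of $\bar N(t)$ |
|---|---|
| (6) fails | bounded |
| (6) holds, $\kappa\le2$ | $\sqrt{t\log\log t}$ |
| (6) holds, $\kappa>2$ | nondecreasing $g\ge1$ is attainable if and only if $\sum_t g(t)^{-\kappa}<\infty$ |

In the first row, the peaks of non-CAV demand certify spare capacity. In the other two rows with $\beta=1$, the growth exponent is $1/(s+1)$. A longer delay lowers $C_1$, but it also makes the noise sequences that determine $C_1$ rarer.

We prove the safety claim in Section III-A, the queue bounds in Section III-B, and Theorem 2 in Section III-C.

### A. Avoidance of breakdown

The difficulty is that $r_k$ can underestimate $\rho$ by any amount, since the noise may have a rare large value. We show that an isolated value of this kind inflates the queue by a factor of at most $1+\rho-r_k$. We then show that feasibility forces $D$ to be larger by at least the same factor.

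Put $a_0=(1-\rho)D$. By (1),

$$
Y(t)\le D\ \text{ and }\ v(t-s)\le a_0\quad\Longrightarrow\quad Y(t+1)\le D. \tag{7}
$$

**Lemma 1.** Let $0\le\Delta\le r\le\rho$, and set

$$
\eta=r^s(1-r)\Delta,\qquad d=\frac D{1+\rho-r-\eta},\qquad a^*=(1-r)d.
$$

Let $\phi(t)=(r-\xi(t))Y(t)$ for $t\ge0$ and $\phi(t)=0$ for $t<0$. Call a step with $Y(t)>0$ *high* if $\xi(t)>r-\Delta$, and *exceptional* if $\xi(t)>r$. Suppose a trajectory of (1) satisfies:

- (a) $Y(0)\le D/(1+\rho-r)$, and $v(t)\le a_0$ for $-s\le t<0$.
- (b) $v(t)\le\max\{a_0,\ a^*+r^n\phi(t-1)\}$ for $0\le t<T$.
- (c) In $[0,T)$, no $n$ consecutive steps are high, and exceptional steps are more than $2n$ apart.

Then $Y(t)\le D$ for $0\le t\le T$.

*Proof.* Define

$$
E(t)=Y(t)+\sum_{j=1}^nr^{j-1}\phi(t-j).
$$

We first prove $E(t)\le d$ by induction. It holds at $t=0$ by (a). Suppose it holds up to time $t<T$.

If $i\le t$ is exceptional, then (c) gives $\phi(i-j)\ge0$ for $1\le j\le n$, so $Y(i)\le E(i)\le d$. At all other steps $\phi(i)\ge0$. Hence

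$$
\phi(i)\ge-(\rho-r)d\qquad(i\le t). \tag{8}
$$

Since $r^n\le\rho$,

$$
a^*+r^n\phi(t-n)\ge\big(1-r-\rho(\rho-r)\big)d=(1-\rho)(1+\rho-r)d\ge a_0>0.
$$

Together with (a), (b) and (1), this shows that

$$
U(t+1):=\xi(t)Y(t)+a^*+r^n\phi(t-n)-Y(t+1)\ge0.
$$

Substitution gives $E(t+1)=rE(t)+a^*-U(t+1)$, that is,

$$
d-E(t+1)=r\big(d-E(t)\big)+U(t+1).
$$

This completes the induction. Setting $U(0)=d-Y(0)$, we also obtain, for $0\le i\le t\le T$,

$$
E(t)\le d-r^{t-i}U(i),\qquad U(i)+Y(i)\ge a^*+r^n\phi(i-n-1). \tag{9}
$$

For $t\le s$, the conclusion follows from (a) and (7). For $t\ge n$, choose $j\in\{1,\dots,n\}$ such that $i=t-j$ is not high. Then $\phi(i)\ge\Delta Y(i)$. Let $\phi_-$ denote the negative part of $\phi$. By (9) and $r^j\ge r^{j-1}\Delta\ge r^s\Delta$,

$$
\begin{aligned}
Y(t)&\le d-r^jU(i)-r^{j-1}\Delta Y(i)+\sum_{l=1}^n\phi_-(t-l)\\
&\le d-r^s\Delta a^*+\sum_{l=1}^{2n+1}\phi_-(t-l).
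\end{aligned}
$$

By (c), the last sum has at most one nonzero term. By (8), $Y(t)\le d(1-\eta+\rho-r)=D$. ∎

We now prove the first claim of Theorem 1.

*Step 1: The room certified by feasibility.* Let

$$
G_\theta(r)=\frac{h_\theta(r)}{1-r}=\theta H(r)+\frac{1-\theta}{1-r}.
$$

This function is convex. Because $n\ge2$ and $\alpha<1$,

$$
H'(r)\ge\sum_{j=0}^{s-1}r^j+\frac{2r^s}\alpha\ge H(r).
$$

The function $1/(1-r)$ is also bounded by its derivative. Therefore

$$
G_\theta(\rho)\ge(1+\rho-r)G_\theta(r)\qquad(0\le r\le\rho).
$$

A $\theta$-feasible system has $D\ge G_\theta(\rho)\nu$ and $D\ge G_0(\rho)(A_{\max}-c)_+$. It follows that $D\ge\nu$ and

$$
\max\{h_\theta(r)\nu,A_{\max}-c\}\le\frac{(1-r)D}{1+\rho-r}\le\frac{a^*}{1+\eta/2}. \tag{10}
$$

The last inequality uses $1+\rho-r\le2$.

*Step 2: A good event.* Whether step $t$ yields a sample is decided before $\xi(t)$ is drawn. Thus the $\zeta_i$ are i.i.d. copies of $\xi$. If there are only finitely many, we extend the sequence with independent copies.

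By Hoeffding's inequality, the bounds $\hat\nu(t)\le\nu$ and $\hat\alpha_k\ge\alpha$ hold for all $t$ and $k$, except with probability at most $2\sum_k\delta/(8k^2)<\delta/2$.

Next let $N=2^k$. The probability that $j$ specified later samples all strictly exceed the $J$th largest of the first $N$ is at most

$$
\prod_{i=0}^{j-1}\frac{J+i}{N+1+i}.
$$

To see this, write the samples as a nondecreasing function of independent uniform variables, and take the $j$th moment of the $\mathrm{Beta}(J,N+1-J)$ law.

Consider the at most $2N$ sample indices in $(N,2N+n]$. The probability that some $n$ consecutive samples there exceed the $J_k$th largest of the first $N$ is at most $2N(nJ_k/N)^n$. The probability that two of them, at most $2n$ apart, exceed the largest of the first $N$ is at most $4nN\cdot2/N^2$. By (3), neither happens for any $k\ge k_0$, except with probability at most $\delta/2$.

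On the resulting event of probability at least $1-\delta$, condition (c) holds in every round with $(r,\Delta)=(r_k,\Delta_k)$. Also $a(t)\le a^*$, by (10) and because $h$ decreases in $\alpha$.

*Step 3: Induction over rounds.* Work on this event. Feasibility and (4) give $v(t)\le\max\{w(t),a_0\}$.

Initially $Y(t)=0$ for $t\le s$. For $0\le t<t_{k_0}$, there are two cases. If $v(t)\le a_0$, then (7) gives $Y(t+n)\le D$ inductively. Otherwise $t$ is a warm-up step with $v(t)\le w(t)$, and

$$
y(t+n)\le Y(t)+\sum_{j=1}^sv(t-j)_++w(t)=\hat\nu(t)\le D.
$$

Now suppose $Y\le D$ up to time $t_k$. The preceding $n$ offers are zero, so $v\le a_0$ at those steps. By the definition of $r_k$,

$$
Y(t_k)\le r_kD+a_0=(1-\rho+r_k)D\le\frac D{1+\rho-r_k}.
$$

Thus (a) holds with time origin $t_k$. Condition (b) follows from (5) and Step 2. Lemma 1 gives $Y\le D$ up to $t_{k+1}$, or forever if $t_{k+1}=\infty$. Hence $\Pr(S_D)\ge1-\delta$. ∎

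### B. Bounds on traffic states

Below, $K$ denotes a finite positive constant that is independent of time and may change between occurrences. Unlabelled sums run over $t'\le i<t$. Define

$$
\chi(t)=\big(\xi(t)-1+\alpha\big)\min\{Y(t),D\},\qquad \mu_r(t)=A(t)+B(t)-\lambda+\frac{r^n}{\alpha H(r)}\chi(t).
$$

Both are bounded martingale differences.

On $S_D$ we have $-c\le v(t)\le y(t+n)\le D$. Summing $Y(i+1)\ge(1-\alpha)Y(i)+\chi(i)+v(i-s)$ therefore gives

$$
\alpha\sum Y(i)\ge\sum v(i)+\sum\chi(i)-K. \tag{11}
$$

The virtual queue satisfies

$$
q(t)-q(t')=\sum\big(A(i)+B(i)-c-v(i)\big). \tag{12}
$$

**Lemma 2.** Suppose that for $t'\le i<t$ we have $q(i+1)>0$, and the offer is $a(i)+r^n(r-\xi(i-1))Y(i-1)$ with a fixed $r\in[1-\alpha,\rho]$. The refund may be omitted at $t'$. Then on $S_D$, with a deterministic $K$,

$$
q(t)-q(t')\le\sum\Big(\mu_r(i)+\nu-\frac{a(i)}{h(r)}\Big)+K.
$$

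*Proof.* By (4),

$$
\sum v\ge\sum a+r^n(r-1+\alpha)\sum Y-r^n\sum\chi-K.
$$

Insert (11) and use $h(r)=1-r^n(r-1+\alpha)/\alpha$ to obtain

$$
h(r)\sum v\ge\sum a-\frac{r^n(1-r)}\alpha\sum\chi-K.
$$

Divide by $h(r)\in[1-\rho^n,1]$ and apply (12). ∎

The next lemma is a standard drift estimate. Its proof is in the Appendix.

**Lemma 3.** Let $M$ be a martingale with bounded increments, and put

$$
Z_m(t)=\max_{0\le t'\le t}\{M(t)-M(t')-m(t-t')\}.
$$

Let $g\ge1$ be deterministic with $g(T)=O(T^\gamma)$ for some $\gamma<1/2$. Almost surely, for every integer $j\ge1$,

$$
\frac1T\sum_{t\le T}Z_{1/(jg(T))}(t)=O(g(T)).
$$

We now prove claims 1–3 of Theorem 1. All statements hold almost surely on $S_D$. For the rest of this subsection, $K$ may depend on the sample path.

*Step 1: Samples arrive at a linear rate.* The strong law gives $\hat\nu(t)\to\nu>0$. Steps with $A+B>c$ have positive lower density, because the demand is bounded and its average tends to $\lambda>c$. Since $\tau_k\ge2^k$, only $O(\log t)$ steps before $t$ are pauses.

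Take a large step $t$ that is not a pause and has $A(t)+B(t)>c$. Suppose $Y$ vanishes on $[t-1,t+n]$. Then $v(t-j)\le0$ for $0\le j\le s$, and the refund is zero. Hence $w(t)>0$, and (4) gives $v(t)>0$, a contradiction.

Each such interval therefore contains a sample. So every round ends, and $2^k\le t\le K2^k$ in round $k$. It follows that $r_k\to\rho$. By the law of the iterated logarithm, in round $k$,

$$
|\hat\nu(t)-\nu|+|\hat\alpha_k-\alpha|\le K\ell(t)/t. \tag{13}
$$

*Step 2: A bound on the virtual queue.* For $t$ in round $k$, set

$$
m(t)=a(t)/h(r_k)-\nu,\qquad\mu(t)=\mu_{r_k}(t).
$$

Before the first round, set $\mu(t)=0$. The martingale $M(t)=\sum_{i<t}\mu(i)$ has bounded increments.

Fix a large time $T_0$ after which $r_k\ge1-\alpha$. For $t\ge T_0$, let $t'$ be the last time in $[T_0,t]$ at which $q=0$, or $T_0$ if there is none. Round $k$ lasts at least $2^k$ steps, so $[t',t)$ meets at most $K\sqrt{t-t'}$ rounds. Apply Lemma 2 to the metering steps of each round. Each pause contributes at most $K$. Therefore

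$$
q(t)\le K+\max_{T_0\le t'\le t}\Big\{M(t)-M(t')-\sum m(i)+K\sqrt{t-t'}\Big\}. \tag{14}
$$

Since $h_\theta(r_k)\ge h(r_k)$, (5) and (13) give

$$
m(t)\ge\nu\eta_k/2-K\ell(t)/t. \tag{15}
$$

The maximal Azuma inequality at dyadic times gives $M(t)=O(\ell(t))$. With (14) and (15), this proves claim 1.

Next suppose that $g$ is nondecreasing and satisfies the assumptions of Lemma 3, and that

$$
m(t)\ge\frac1{Kg(t)}\quad\text{for all large }t. \tag{16}
$$

Enlarge $T_0$ accordingly, and take $m=1/(jg(T))$ with a large integer $j$. Using $K\sqrt l\le ml+K^2/m$ in (14), we get $q(t)\le Kg(T)+Z_m(t)$ for $t\le T$. The other state components are bounded on $S_D$. Lemma 3 then gives $\bar N(T)=O(g(T))$. It remains to verify (16).

*Step 3: Claim 2.* Since $\hat A(t)\to A_{\max}$,

$$
\liminf_tm(t)\ge\frac{\max\{h_\theta(\rho)\nu,A_{\max}-c\}}{h(\rho)}-\nu.
$$

The noise is not constant, so $h(\rho)<1$. The right side is thus positive under either hypothesis of claim 2, and (16) holds with $g=1$.

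*Step 4: Claim 3.* Choose $\gamma$ with $1/\kappa<\gamma<\min\{1/2,1/\beta\}$. Replacing $g$ by $\min\{g,t^\gamma\}$ if necessary, assume $g=O(t^\gamma)$. This preserves summability. Set

$$
J_k=\lceil2^kg(2^k)^{-\beta}\rceil.
$$

This is a schedule by Cauchy condensation, and $J_k$ grows at least exponentially. The default schedule is the case $g(2^k)=(k^22^k)^{1/\kappa}$.

Let $z_k=(J_k2^{-k}/K_1)^{1/\beta}$, with a deterministic $K_1\ge1$ so large that $2^k\psi(z_k)\le J_k/2$. By Chernoff's bound, the probability that at least $J_k$ of the first $2^k$ samples reach $\rho-z_k$ is exponentially small in $J_k$. The same holds for the probability that none reaches $\rho-z_k/2$, because $2^k\psi(z_k/2)$ is at least a constant multiple of $J_k$.

By Borel–Cantelli, $\Delta_k\ge z_k/2$ for all large $k$. Hence $\eta_k\ge1/(Kg(t))$ in round $k$. Since $\ell(t)/t=o(1/g(t))$, (15) implies (16). This completes the proof of Theorem 1. ∎

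### C. Optimality of the bounds

In this subsection the controller is arbitrary and $K$ is deterministic. Fix $0<d\le D$, and define the planned overshoot

$$
e(t)=\Big(\rho^nY(t)+\sum_{j=0}^s\rho^jv(t-j)-d\Big)_+.
$$

**Lemma 4.** Almost surely on $S_d$, we have $e(t)\to0$ and

$$
\sum_{t:\,e(t)>0}\psi\Big(\frac{e(t)}{2nd}\Big)^n<\infty. \tag{17}
$$

Moreover, on $S_d$, for all $t'<t$,

$$
H(\rho)\sum v(i)\le d(t-t')+\sum e(i)-\frac{\rho^n}\alpha\sum\chi(i)+K. \tag{18}
$$

*Proof.* Let $\mathcal F_t$ be the history just after $v(t)$ is chosen. With $z=e(t)/(2nd)$, let $\mathcal B_t$ be the event that $e(t)>0$ and $\xi(t),\dots,\xi(t+s)\ge\rho-z$.

On $\mathcal B_t\cap S_d$, we have $y(i+1)\ge\rho Y(i)-zd+v(i-s)$ for $t\le i\le t+s$. Iterating gives

$$
y(t+n)\ge d+e(t)-nzd>d,
$$

which contradicts $S_d$. So no $\mathcal B_t$ occurs on $S_d$.

Now $\mathcal B_t\in\mathcal F_{t+n}$, and $\Pr(\mathcal B_t\mid\mathcal F_t)$ is the corresponding term of (17). The conditional Borel–Cantelli lemma [16] states that, almost surely, adapted events occur infinitely often exactly when their successive conditional probabilities have an infinite sum. Applying it in each residue class modulo $n$ proves (17). Since $\psi$ is nondecreasing and positive on $(0,\infty)$, it follows that $e(t)\to0$.

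For (18), sum $\rho^nY(i)+\sum_{j=0}^s\rho^jv(i-j)\le d+e(i)$ over $i$. Then use (11) and the boundedness of $v$. ∎

**Lemma 5.** If also $d\le H(\rho)\nu$, conclusions 1–3 of Theorem 2 hold almost surely on $S_d$.

*Proof.* Let $M(t)=\sum_{i<t}\mu_\rho(i)$. Its increments have conditional variance at least $\sigma^2=\operatorname{Var}(A+B)>0$. By (12), (18) and $H(\rho)\ge1$, on $S_d$,

$$
q(t)\ge M(t)-M(t')-\sum e(i)-K. \tag{19}
$$

*Conclusions 1 and 2.* For a block of $L$ steps starting at $t'$, put

$$
X=\frac1L\sum_{j=1}^L\big(M(t'+j)-M(t')\big)=\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)\mu_\rho(t'+j).
$$

Conditionally on the past, $\mathrm EX=0$ and $\mathrm EX^2\ge\sigma^2L/3$. Azuma's inequality gives $\mathrm EX^4\le KL^2$. By Hölder's inequality, $\mathrm EX_+=\mathrm E|X|/2\ge\sqrt L/K$. The Paley–Zygmund inequality then provides a constant $p>0$ such that $X\ge p\sqrt L$ with conditional probability at least $p$. Call such a block *heavy*.

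For $L$ at least a constant $L_0$, averaging (19) over a heavy block gives

$$
\frac1L\sum_{j=1}^Lq(t'+j)+\sum_{j=0}^{L-1}e(t'+j)\ge\frac{p\sqrt L}2. \tag{20}
$$

Fix $0<2\gamma<\gamma'<1$. For each power of two $L\le2^{\gamma'k}$, split the steps from $2^k$ to $2^{k+1}$ into blocks of length $L$. By Azuma's inequality and Borel–Cantelli, almost surely for all large $k$ and all these $L$, at least a fraction $p/2$ of the blocks are heavy.

Let $\bar q_k$ be the average of $q$ on $(2^k,2^{k+1}]$, and let $\bar e_k$ be the average of $e$ on $[2^k,2^{k+1})$. For $L\ge L_0$, summing (20) over the heavy blocks yields

$$
\frac{\bar q_k}L+\bar e_k\ge\frac{p^2}{4\sqrt L}.
$$

If $k$ is large and $\bar q_k\le2^{\gamma k}$, we may take for $L$ the least power of two that is at least $\max\{L_0,(8\bar q_k/p^2)^2\}$. Thus, for all large $k$,

$$
\bar q_k>2^{\gamma k}\qquad\text{or}\qquad\bar e_k\ge\frac1{K(1+\bar q_k)}. \tag{21}
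$$

Since $\bar e_k\to0$, we have $\bar q_k\to\infty$. Also $\bar N(t)\ge\bar q_k/4$ for $2^{k+1}\le t<2^{k+2}$. This proves conclusion 1.

If $\kappa>2$, choose $\gamma>1/\kappa$. By Jensen's inequality and (17),

$$
\sum_k2^k\bar e_k^{\,\kappa}\le\sum_te(t)^\kappa<\infty.
$$

Since $\sum_k2^{k(1-\gamma\kappa)}<\infty$ as well, (21) gives $\sum_k2^k(1+\bar q_k)^{-\kappa}<\infty$. This proves conclusion 2.

*Conclusion 3.* If $\kappa\le2$, then (17) implies $\sum_te(t)^2<\infty$. By Cauchy–Schwarz and (19), $q(t)\ge M(t)-O(\sqrt t)$.

A martingale with bounded increments and predictable variance $V_t\to\infty$ satisfies $\limsup M(t)/\sqrt{2V_t\log\log V_t}=1$ almost surely [17]. Here $V_t\ge\sigma^2t$, so the stopping time

$$
T_j=\min\{t\ge j:M(t)\ge\sigma\ell(t)\}
$$

is finite for each $j\ge3$. By Doob's inequality, the probability that $M$ falls below $\sigma\ell(T_j)/2$ during $[T_j,2T_j]$ is at most $K/\log\log j$. This tends to zero, so almost surely there are infinitely many $j$ with no such fall. For those $j$,

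$$
\bar N(2T_j)\ge\sigma\ell(T_j)/4-O(\sqrt{T_j}).
$$

This proves conclusion 3. ∎

*Proof of Theorem 2.* For $D'>D^*$, condition (6) gives

$$
(1-\rho)D'>h(\rho)\nu\ge A_{\max}-c.
$$

So each modified system is feasible. They all share one free system, and hence $\Pr(S_{D'})\ge1-\delta$ for every $D'\in(D^*,D]$. Letting $D'\downarrow D^*$ gives $\Pr(S_{D^*})\ge1-\delta$. Apply Lemma 5 with $d=D^*$. ∎

Changing $D$ with the law of $\xi$ fixed changes both $Q$ and $\varepsilon_{\max}$. The lower bound therefore relies on both being unknown, as they are in [1]. A known interval for the critical value does not remove the bound, provided that the interval contains $c+D^*$.

**Corollary 1.** In the setting of Theorem 2, suppose $\bar A>R$. Each of the modified systems can be stabilized, but no single controller stabilizes all of them.

*Proof.* Their nominal capacities exceed $\lambda\ge\bar A$, so $R$ is unchanged. Each is stabilizable by Proposition 1. A common stabilizing controller would have breakdown probability zero on each, again by Proposition 1. Theorem 2 with $\delta=0$ gives $\bar N(t)\to\infty$ almost surely. By Fatou's lemma, this contradicts stability. ∎

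## IV. Implementation and Extension

### A. A calibrated bottleneck

The interchange calibrated in [1] has $s=7$, $c=9$, $\alpha=0.65$, $Q=14$, $\varepsilon_{\max}=2$ and $R=10.5$, in units of vehicles and steps. These values give $\rho=0.61$, $C_0=12$ and $C_1\approx12.02$. With $s=1$, the value of $C_1$ would be about $12.52$.

The guarantee in [1] requires $A_{\max}<8.5$, and its reported demand limit is $10.77$. Theorem 1 with $\theta=0$ covers $A_{\max}\le12$ and $9<\lambda<12$.

For example, let $A$ be uniform on $[10.6,11]$ and let $B$ be independent of $A$ with mean $1$. The CAV share is about $8.5\%$. Since $\bar A>R$, any controller that causes a breakdown with positive probability is unstable. Our algorithm avoids breakdown and keeps $\bar N$ bounded with probability at least $1-\delta$.

The two guarantees are of different kinds. The one in [1] is in expectation and allows congested starts. Ours is pathwise, holds with high probability, and needs an uncongested start.

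### B. Acyclic networks

Consider $I$ bottlenecks on an initially empty acyclic network. Each has its own parameters, virtual queue and independent noise, and each noise satisfies Assumption 1. Fixed fractions of each outflow become demand downstream one step later. The vector of external demands is i.i.d., independent of the noises, and has total at most $\Lambda$. The split of each inflow between CAVs and non-CAVs may depend on the past.

Let $p_{ji}\in[0,1]$ be the fraction of demand at $j$ that eventually reaches $i$, with $p_{ii}=1$. Let $X_i(t)\in[0,\Lambda]$ be the sum over $j$ of $p_{ji}$ times the external demand at $j$. Assume $\lambda_i=\mathrm EX_i>c_i$, and let $C_{\theta,i}$ be (2) for bottleneck $i$.

**Theorem 3.**

1. If $\lambda_i>C_{1,i}$ for some $i$, then under any controller, almost surely either a breakdown occurs or the total traffic grows linearly.
2. Suppose $\lambda_i<C_{\theta,i}$ for all $i$. Suppose also that, until the first breakdown, the non-CAV demand at each $i$ never exceeds $Q_i-\varepsilon_{\max,i}$. Let each bottleneck run the algorithm on its own measurements with parameter $\delta/I$. Then no breakdown occurs with probability at least $1-\delta$. Almost surely on that event, the total traffic is $O(\ell(t))$, and its time average is bounded if $\theta<1$.

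*Proof.* By conservation, the demand received by $i$ before time $t$ equals

$$
\sum_{l<t}X_i(l)-W_i(t), \tag{22}
$$

where $W_i(t)\ge0$ is the upstream traffic bound for $i$. Without breakdown, $W_i$ is at most a constant plus the sum of the upstream virtual queues.

Lemma 4 does not use independence of the demand over time. Without breakdown, it bounds the long-run admission rate at $i$ by $C_{1,i}$. With (22), this proves claim 1.

For claim 2, since $W_i\ge0$, Hoeffding's inequality for $X_i$ shows that $\hat\nu_i\le\lambda_i-c_i$ with the same confidence as before. The other estimates of Section III-A are unchanged, and its bound on $Y(t)$ uses only inputs before $t$. A first breakdown is therefore impossible on the intersection of the $I$ good events.

On the no-breakdown event, proceed in topological order. If $W_i(t)=O(\ell(t))$, then (22) yields Step 1 of Section III-B, including (13). Step 2 holds with $X_i$ replacing $A+B$ in the martingale $M_i$, and with an extra term $W_i(t')$ inside the maximum in (14). Thus $q_i(t)=O(\ell(t))$.

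If $\theta<1$, the margin $m_i(t)$ has a positive lower limit, as in Step 3. Define

$$
V_m(t)=\max_i\max_{t'\le t}\{|M_i(t)-M_i(t')|-m(t-t')\}.
$$

This is nonincreasing in $m$. The triangle inequality gives

$$
V_m(t')\le2V_{m/2}(t)+m(t-t')\qquad(t'\le t).
$$

Suppose inductively that $W_i\le K(1+V_m)$. Decrease $m$ until $(K+1)m$ is below half the limiting margin. The modified (14) then gives $q_i\le K'(1+V_{m/2})$ for some $K'$. So every virtual queue satisfies a bound of this form. Lemma 3 with $g=1$, applied to each $\pm M_i$, bounds the time averages. ∎

## V. Concluding Remarks

In the stationary model studied here, probing is not needed to reach the breakdown-free capacity, provided that the demand is feasible. The price of ignorance is a small failure probability, together with either an arbitrarily small loss of throughput or the queue growth given by Theorems 1 and 2.

The algorithm does not detect infeasible demand, and the analysis relies on exact measurements and unlimited virtual queues. We have not optimized the constants, which can be large when $\rho^s$ is small, and we have not tested the algorithm in micro-simulation. Drifting parameters and networks with spillback remain open.

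## Appendix

### A. Proof of Proposition 1

*Sufficiency.* Offer

$$
w(t)=(1-\rho)D+\rho^n\big(\rho-\xi(t-1)\big)Y(t-1),
$$

with no refund at $t=0$. Lemma 1 with $r=\rho$ and $\Delta=0$ excludes breakdown. Apply Lemma 2 from the last time at which $q=0$, or from time $0$ if there is none. This gives $q(t)\le q(0)+K+Z_m(t)$, where $m=C_1-\lambda>0$ and $M(t)=\sum_{i<t}\mu_\rho(i)$. By Azuma's inequality,

$$
\mathrm EZ_m(t)\le\sum_{l\ge1}Kl\,e^{-m^2l/K}<\infty
$$

uniformly in $t$.

*Necessity.* Suppose $A_{\max}-c>(1-\rho)D$. For small $z>0$, the map $y\mapsto(\rho-z)y+A_{\max}-c-z$ has an attracting fixed point above $D$. Arbitrarily long runs with $\xi\ge\rho-z$ and $A\ge A_{\max}-z$ occur almost surely. By (1), they force a breakdown.

Suppose instead $\lambda\ge C_1$, that is, $D\le H(\rho)\nu$. Lemma 5 with $d=D$ shows that a breakdown-free controller has $\bar N(t)\to\infty$ almost surely. It is unstable by Fatou's lemma.

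*The case $\bar A>R$.* Consider the real system. The event that the first breakdown occurs at $t$ depends only on the controller's randomization, the demands up to $t-n$, and the noises up to $t-1$. It is therefore independent of the random walk with increments

$$
A(t-s+j)-R-\varepsilon(t+j),\qquad j\ge0.
$$

This walk has positive drift, so it stays nonnegative forever with positive probability. In that case the bottleneck remains in breakdown and $x_0$ grows linearly, whatever the controller does. Any positive breakdown probability thus contradicts stability. ∎

### B. Proof of Lemma 3

Fix $j$. Write $m=1/(jg(T))\le1$, $Z=Z_m$ and $\mu(t)=M(t+1)-M(t)$. Then $Z(0)=0$ and $Z(t+1)=(Z(t)+\mu(t)-m)_+$. Squaring and summing gives

$$
2m\sum_{t\le T}Z(t)\le KT+2\sum_{t\le T}Z(t)\mu(t). \tag{23}
$$

By Azuma's inequality and Borel–Cantelli, almost surely for all large $T$,

$$
M(t)-M(t')\le K\sqrt{(t-t')\log T}\qquad(t'\le t\le T).
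$$

Hence $Z(t)\le z_T:=Km^{-1}\log T$ for $t\le T$. A second application of Azuma's inequality gives

$$
\Pr\Big\{\sum_{t\le T}\min\{Z(t),z_T\}\mu(t)>T\Big\}\le\exp\big(-T/(Kz_T^2)\big).
$$

This is summable in $T$ because $\gamma<1/2$. The right side of (23) is therefore almost surely $O(T)$. Dividing by $2mT$ proves the claim for this $j$, and there are countably many $j$. ∎

## References

[1] Y. Gao, X. Xiong, K. H. Johansson, and L. Jin, "Probe-and-release coordination of platoons at highway bottlenecks with unknown parameters," arXiv:2511.06026, 2025.

[2] L. Jin, M. Čičić, K. H. Johansson, and S. Amin, "Analysis and design of vehicle platooning operations on mixed-traffic highways," *IEEE Trans. Autom. Control*, 2021.

[3] M. Čičić, X. Xiong, L. Jin, and K. H. Johansson, "Coordinating vehicle platoons for highway bottleneck decongestion and throughput improvement," *IEEE Trans. Intell. Transp. Syst.*, 2022.

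[4] E. Smaragdis, M. Papageorgiou, and E. Kosmatopoulos, "A flow-maximizing adaptive local ramp metering strategy," *Transp. Res. B*, 2004.

[5] F. Tajdari and C. Roncoli, "Online set-point estimation for feedback-based traffic control applications," *IEEE Trans. Intell. Transp. Syst.*, 2023.

[6] K. Ozbay and Y. Zhou, "Development and tech transfer of an integrated robust traffic state and parameter estimation and adaptive ramp metering control system," C2SMART Center report, 2021.

[7] R. Karp, E. Koutsoupias, C. Papadimitriou, and S. Shenker, "Optimization problems in congestion control," in *Proc. IEEE FOCS*, 2000.

[8] D. Freund, T. Lykouris, and W. Weng, "The transient cost of learning in queueing systems," arXiv:2308.07817, 2023.

[9] M. Wijewardena, K. Asgari, and M. J. Neely, "Bandit-based rate adaptation for a single-server queue," arXiv:2512.12016, 2025.

[10] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," in *Proc. ICML*, 2015.

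[11] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[12] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, 2006.

[13] S. S. Wilks, "Determination of sample sizes for setting tolerance limits," *Ann. Math. Statist.*, 1941.

[14] D. A. Darling and H. Robbins, "Confidence sequences for mean, variance, and median," *Proc. Nat. Acad. Sci. USA*, 1967.

[15] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[16] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[17] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1970.
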